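# A short convergence proof for the multi-step ADMM applied to the constrained Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Peng, Tang and Peng proposed a multi-step alternating direction method of multipliers (MSADMM) for the least squares solution of $AX+XB=C$ under entrywise bounds and a lower bound on the eigenvalues. We give a short proof of their convergence theorem: if the problem and its dual have solutions, then the iterates are bounded and their accumulation points solve the problem. The proof uses the projection inequality once and evaluates the resulting estimate at one point. It needs no KKT conditions and no theory of nonexpansive or monotone operators. The same estimate gives their ergodic $O(1/t)$ bound. We also show that the solvability assumption, which the original proof uses but the original statement omits, is necessary for boundedness and can fail for a feasible problem.

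**Keywords:** Sylvester equation; constrained least squares; alternating direction method of multipliers; global convergence

**Mathematics Subject Classification:** 15A24, 65F30, 90C25

## 1. Introduction

The Sylvester equation

$$AX+XB=C \tag{1.1}$$

is a basic tool in control theory and model reduction; see [1] for its theory and [2] for numerical methods. Yu, Peng, Tang and Peng [3] considered the constrained least squares problem

$$\min_{X^T=X,\ L\le X\le U,\ \lambda_{\min}(X)\ge\varepsilon} F(X)=\frac12\|AX+XB-C\|^2, \tag{1.2}$$

where $A,B,C,L,U$ are real $n\times n$ matrices, $L\le U$ entrywise and $\varepsilon>0$. They solved it by MSADMM, which is an instance of the relaxed method of Cai, Gu, He and Yuan [4].

Their main result [3, Theorem 4.1] says that the iterates are bounded and that their accumulation points solve (1.2). Its proof assumes that primal and dual solutions exist [3, Lemmas 4.1 and 4.2]. It combines variational inequalities, a KKT characterization of (1.2), two lemmas on projections and a passage to the limit in the multipliers.

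Two other approaches are known. The first identifies the method with relaxed Douglas–Rachford splitting [5,6]. The most economical versions we know are those of Eckstein and Yao [7] and Bredies et al. [8]. They establish nonexpansiveness, match fixed points with solutions, run a Krasnosel'skii–Mann argument, and recover the iterates by continuity of the subproblem maps.

The second approach estimates function values or the Lagrangian gap; see [9, Appendix A], [10], [11, Lemma 4] and [12]. Lu and Yang [13] obtain the ergodic rate of unrelaxed ADMM in four lines in this way, but do not treat convergence of the iterates. Sun [12] does treat it, using Lipschitz continuity of the subproblem maps and closedness of a maximal monotone operator.

In this paper, we start from the gap estimate and keep its curvature term, a familiar device in rate analysis [14]. The estimate and its use for the ergodic rate belong to the works just cited. Our simplification concerns the passage from the estimate to the convergence theorem, and it uses two features of (1.2).

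- Since $F$ is a least squares function, the curvature term shows that $AX+XB$ tends to its optimal value along the iterates. No limit has to be taken in an optimality condition.
- Since the box $L\le X\le U$ is bounded, it bounds all the iterates once the splitting residual tends to zero. No property of the subproblem maps is needed for this.

Assuming that a solution and a Lagrange multiplier exist, the whole proof consists of Lemma 4.1 and the three paragraphs under Theorem 4.1. In Section 5 we show that this assumption is equivalent to the one used in [3], and that the iterates are unbounded without it. Thus [3, Theorem 4.1] is false if read with no hypothesis, and we prove it in every case in which it is true.

Throughout, $R^{n\times n}$ and its Cartesian powers carry the Frobenius inner product and norm, and $P_K$ is the projection onto a nonempty closed convex set $K$. We write $TX=AX+XB$ and $EX=(X,X)$.

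## 2. Preliminaries

In this section, we split the constraints and recall two elementary facts. Let

$$\Omega_1=\{Y: L\le Y\le U\},\qquad \Omega_2=\{Z: Z^T=Z,\ \lambda_{\min}(Z)\ge\varepsilon\},\qquad K=\Omega_1\times\Omega_2 .$$

These sets are nonempty, closed and convex. With $p=(Y,Z)$, problem (1.2) becomes

$$\min F(X)\quad\text{s.t.}\quad EX=p,\ \ X\in R^{n\times n},\ \ p\in K. \tag{2.1}$$

For a multiplier $\mu=(M,N)$, its Lagrange function and dual problem are

$$\mathcal L(X,p,\mu)=F(X)-\langle\mu,EX-p\rangle,\qquad \max_\mu\ q(\mu),\quad q(\mu)=\inf_{X\in R^{n\times n},\,p\in K}\mathcal L(X,p,\mu). \tag{2.2}$$

We use the solvability assumption in its usual form.

**(H)** *There are a solution $X^*$ of (1.2) and a multiplier $\mu^*$ such that $\mathcal L(X,p,\mu^*)\ge F(X^*)$ for all $X\in R^{n\times n}$ and $p\in K$.*

The first fact is the projection inequality

$$\langle z-P_K(z),\,p-P_K(z)\rangle\le0\qquad(p\in K), \tag{2.3}$$

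which holds because the distance to $z$ cannot decrease along the segment from $P_K(z)$ to $p$. The second is the exact expansion

$$F(X)=F(X')+\langle\nabla F(X'),X-X'\rangle+\frac12\|T(X-X')\|^2. \tag{2.4}$$

## 3. Accelerated ADMM

In this section, we restate [3, Algorithm 3.2] with the variables grouped in pairs. As in the analysis of [3], the subproblems are solved exactly and the stopping test is ignored.

**Algorithm 3.1.** *MSADMM for problem (2.1).*

**Step 1.** *Choose $\alpha>0$, $\gamma\in(0,2)$ and any $V_0=(p_0,\mu_0)$. Set $k=0$.*

**Step 2.** *Compute*

$$\tilde X_k=\arg\min_{X\in R^{n\times n}}\Big\{F(X)+\frac\alpha2\|EX-p_k-\mu_k/\alpha\|^2\Big\}, \tag{3.1}$$

$$\tilde\mu_k=(\tilde M_k,\tilde N_k)=\mu_k-\alpha(E\tilde X_k-p_k), \tag{3.2}$$

$$\tilde p_k=(\tilde Y_k,\tilde Z_k)=P_K(E\tilde X_k-\tilde\mu_k/\alpha). \tag{3.3}$$

**Step 3.** *With $\tilde V_k=(\tilde p_k,\tilde\mu_k)$, set*

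$$V_{k+1}=(p_{k+1},\mu_{k+1})=(1-\gamma)V_k+\gamma\tilde V_k. \tag{3.4}$$

**Step 4.** *Increase $k$ by one and return to Step 2.*

## 4. Convergence analysis

In this section, we prove one lemma and deduce both convergence theorems of [3] from it.

Let $\Omega$ be the set of triples $W=(X,p,\mu)$ with $p\in K$, and let $\tilde W_k=(\tilde X_k,\tilde p_k,\tilde\mu_k)\in\Omega$. Put

$$\Delta(W',W)=\mathcal L(X',p',\mu)-\mathcal L(X,p,\mu'),\qquad r_k=E\tilde X_k-\tilde p_k,\qquad s=p+\mu/\alpha,$$

and define $s_k$, $\tilde s_k$ and $s^*$ in the same way as $s$. By (3.2) and (3.4),

$$s_k=E\tilde X_k+\tilde\mu_k/\alpha,\qquad \tilde s_k=s_k-r_k,\qquad s_{k+1}=s_k-\gamma r_k. \tag{4.1}$$

**Lemma 4.1.** *For every $W\in\Omega$ and $k\ge0$,*

$$\Delta(\tilde W_k,W)+\frac12\|T(\tilde X_k-X)\|^2+\frac{\alpha(2-\gamma)}2\|r_k\|^2\le\frac{\alpha}{2\gamma}\big(\|s_k-s\|^2-\|s_{k+1}-s\|^2\big). \tag{4.2}$$

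*Proof.* By (3.1) and (3.2), $\nabla F(\tilde X_k)=\tilde M_k+\tilde N_k$. Hence (2.4) gives

$$\mathcal L(X,p,\tilde\mu_k)=\mathcal L(\tilde X_k,p,\tilde\mu_k)+\frac12\|T(\tilde X_k-X)\|^2 .$$

By (3.3) and (2.3), $\langle\tilde\mu_k,\tilde p_k-p\rangle\le\alpha\langle r_k,\tilde p_k-p\rangle$. Therefore

$$\begin{aligned}\Delta(\tilde W_k,W)+\frac12\|T(\tilde X_k-X)\|^2&=\mathcal L(\tilde X_k,\tilde p_k,\mu)-\mathcal L(\tilde X_k,p,\tilde\mu_k)\\&=\langle\tilde\mu_k-\mu,r_k\rangle+\langle\tilde\mu_k,\tilde p_k-p\rangle\\&\le\alpha\langle r_k,\tilde s_k-s\rangle.\end{aligned} \tag{4.3}$$

This is (4.2), because (4.1) gives

$$\|s_k-s\|^2-\|s_{k+1}-s\|^2=2\gamma\langle r_k,\tilde s_k-s\rangle+\gamma(2-\gamma)\|r_k\|^2.\qquad\square$$

**Theorem 4.1.** *Assume (H). Then the sequences $\{V_k\}$ and $\{\tilde W_k\}$ of Algorithm 3.1 are bounded, and every accumulation point of $\{\tilde X_k\}$ solves (1.2).*

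*Proof.* Take $W=W^*=(X^*,EX^*,\mu^*)$ in (4.2). By (H),

$$\Delta(\tilde W_k,W^*)=\mathcal L(\tilde X_k,\tilde p_k,\mu^*)-F(X^*)\ge0 .$$

So $\|s_k-s^*\|$ is nonincreasing, and summing (4.2) over $k$ shows that

$$r_k=(\tilde X_k-\tilde Y_k,\ \tilde X_k-\tilde Z_k)\to0,\qquad T\tilde X_k\to TX^*. \tag{4.4}$$

Since $L\le\tilde Y_k\le U$, the first limit shows that $\tilde X_k$ and $\tilde Z_k$ are bounded. Hence so is $\tilde\mu_k=\alpha(s_k-E\tilde X_k)$. Then $V_k$ is bounded by (3.4), because $|1-\gamma|<1$.

By (4.4), an accumulation point $\bar X$ of $\{\tilde X_k\}$ lies in both closed sets $\Omega_1$ and $\Omega_2$ and satisfies $T\bar X=TX^*$. Thus $\bar X$ is feasible and $F(\bar X)=F(X^*)$. $\square$

**Remark 4.1.** In [3], boundedness is inferred from a bound on $\|V_k-V^*\|_Q$, where $\|V\|_Q^2=\alpha\|p+\mu/\alpha\|^2$. This is only a seminorm, so it controls $s_k$ but not $p_k$ and $\mu_k$ separately. The second paragraph of the proof supplies the missing step.

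We now turn to [3, Theorem 4.2], which does not need (H). As in [3], let

$$G(W)=(\nabla F(X)-M-N,\ \mu,\ EX-p).$$

**Theorem 4.2.** *For $t\ge0$, let $\widehat W_t=\frac1{t+1}\sum_{k=0}^t\tilde W_k$. Then $\widehat W_t\in\Omega$, and for every $W=(X,V)\in\Omega$,*

$$\langle\widehat W_t-W,G(W)\rangle\le\Delta(\widehat W_t,W)\le\frac{\|V-V_0\|_Q^2}{2\gamma(t+1)}. \tag{4.5}$$

*Proof.* The set $\Omega$ is convex, so $\widehat W_t\in\Omega$. The function $\Delta(\cdot,W)$ is convex, vanishes at $W$ and has gradient $G(W)$ there. This gives the first inequality. For the second, average (4.2) over $k=0,\dots,t$, use the same convexity, and note that $\alpha\|s_0-s\|^2=\|V-V_0\|_Q^2$. $\square$

Convergence of the whole sequence is not claimed in [3]. It is known from the Douglas–Rachford theory, and it also follows from the estimates above.

**Corollary 4.1.** *Under (H), the sequence $\{\tilde X_k\}$ converges to a solution of (1.2).*

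*Proof.* Let $\bar W=(\bar X,E\bar X,\bar\mu)$ be an accumulation point of $\{\tilde W_k\}$. The right side of (4.3) tends to zero, so $F(\bar X)\le\mathcal L(X,p,\bar\mu)$ for all $X$ and all $p\in K$. We may therefore take $W^*=\bar W$ in the proof of Theorem 4.1. Then $\|s_k-s^*\|$ is nonincreasing and tends to zero along a subsequence, so $s_k\to s^*$. The minimizer in (3.1) is an affine function of $s_k$. Hence $\tilde X_k$ converges, and its limit is $\bar X$. $\square$

## 5. The existence of multipliers

In this section, we show that (H) agrees with the assumption of [3] and cannot be weakened. The equivalence of (a) and (c) below is known for Douglas–Rachford splitting [11, Theorem 2], and the step from (b) to (a) is a standard penalty argument.

**Theorem 5.1.** *For any choices in Step 1 of Algorithm 3.1, the following are equivalent:*

(a) *condition (H) holds;*

(b) *problem (2.1) and its dual (2.2) both have solutions;*

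(c) *the sequence $\{\tilde W_k\}$ is bounded.*

*Proof.* Theorem 4.1 shows that (a) implies (c). Also (a) implies (b), since $q(\mu)\le\mathcal L(X^*,EX^*,\mu)=F(X^*)\le q(\mu^*)$ for every $\mu$.

Assume (c), and let $(X^*,p^*,\mu^*)\in\Omega$ be an accumulation point of $\{\widehat W_t\}$. By (4.5),

$$\mathcal L(X^*,p^*,\mu)\le\mathcal L(X,p,\mu^*)\qquad\text{for all }(X,p,\mu)\in\Omega .$$

The left side is affine in $\mu$ and bounded above, so $EX^*=p^*$ and the left side equals $F(X^*)$. Taking $p=EX$ with $X$ feasible shows that $X^*$ solves (1.2). This proves (a).

Assume (b), with solutions $X^*$ and $\mu^*$. We must show that $q(\mu^*)\ge F(X^*)$. For $\rho>0$, the function $F(X)+\frac\rho2\|EX-p\|^2$ has bounded sublevel sets in $R^{n\times n}\times K$, since $F\ge0$ and $\Omega_1$ is bounded. Let $(X_\rho,p_\rho)$ minimize it, and put $\mu_\rho=-\rho(EX_\rho-p_\rho)$. At that point it has the same gradient as the convex function $\mathcal L(\cdot,\cdot,\mu_\rho)$, which is therefore minimized there too. Hence

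$$q(\mu^*)\ge q(\mu_\rho)=F(X_\rho)+\rho\|EX_\rho-p_\rho\|^2\ge F(X_\rho).$$

Comparison with $(X^*,EX^*)$ gives $\rho\|EX_\rho-p_\rho\|^2\le2F(X^*)$. So, as $\rho\to\infty$, the matrices $X_\rho$ accumulate at a feasible point, and $q(\mu^*)\ge F(X^*)$ follows. $\square$

Feasibility of (1.2) does not imply these conditions.

**Example 5.1.** Let $n=2$, $A=I_2$, $B=L=0$, $\varepsilon=1$ and $C=U=\begin{pmatrix}1&1\\1&2\end{pmatrix}$. For a feasible $X$, the matrix $X-I_2$ is positive semidefinite and $X_{11}\le1$. This forces $X_{11}=1$ and $X_{12}=0$. Hence the solution is $X^*=\mathrm{diag}(1,2)$, with $F(X^*)=1$. For $0<\tau<1$, let

$$Y_\tau=\begin{pmatrix}1&\tau\\\tau&2\end{pmatrix}\in\Omega_1,\qquad Z_\tau=\begin{pmatrix}1+\tau^2&\tau\\\tau&2\end{pmatrix}\in\Omega_2 .$$

For any $\mu=(M,N)$ and all sufficiently small $\tau$,

$$\mathcal L\big(Y_\tau,(Y_\tau,Z_\tau),\mu\big)=(1-\tau)^2+N_{11}\tau^2<1 .$$

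So (H) fails. By Theorem 5.1, $\{\tilde W_k\}$ is unbounded for every $\alpha$, $\gamma$ and starting point.

**Remark 5.1.** Condition (H) holds if some symmetric $X\in\Omega_1$ has $\lambda_{\min}(X)>\varepsilon$. This is Slater's condition, in which affine constraints need not be strict [15, Theorem 28.2]. It covers the experiments of [3], where one may take $X=I_n$.

## 6. Conclusions

When problem (1.2) and its dual have solutions, the boundedness of the MSADMM iterates and the optimality of their accumulation points follow from one estimate evaluated at one point (Lemma 4.1 and Theorem 4.1). The same estimate gives the ergodic rate (Theorem 4.2). The solvability assumption is necessary for boundedness and is not automatic (Theorem 5.1 and Example 5.1). We make no claim about the accumulation points of $\{\tilde X_k\}$ when it fails.
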